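\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem*{thm}{Theorem}
\newtheorem*{corollary}{Corollary}

\begin{document}

\title{Regularizing random points by a greedy rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bilyk and Steinerberger proved that, with high probability, deleting at most $m$ out of $n$ independent uniform points in $[0,1]$ can bring the discrepancy down to $100\log(n)/m$. We give a short proof from first principles: look at the points one by one and keep each of them unless it would overfill an interval. The only probabilistic input is Markov's inequality with a union bound, which shows that no interval starts out with too few points. The rest is a deterministic count, so the rule works online and for every order of arrival.
\end{abstract}
\maketitle

\section{Introduction and Result}

\subsection{Problem.}
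The regularity of a finite set $Y\subset[0,1]$ is measured by its Kolmogorov--Smirnov statistic, or star-discrepancy,
$$ D(Y)=\sup_{0\le x\le 1}\left|\frac{\#(Y\cap[0,x])}{\#Y}-x\right|. $$
For $n$ independent uniform points it is typically of size $n^{-1/2}$. Bilyk and Steinerberger \cite{BS} asked how much is gained by deleting up to $m$ of the points, and showed that one can reach $\log(n)/m$. Our purpose is to give a simpler proof of their theorem.

\subsection{Result.}
We prove the statement of \cite{BS} with the same constant. The range $m\le 0.001n$ assumed there becomes $m\le n/2$. Logarithms are natural.

\begin{thm}
Let $n\ge2$ and $0<m\le n/2$, and let $X$ consist of $n$ independent uniform points in $[0,1]$. With probability at least $1-n^{-10}$, some $Y\subset X$ satisfies
\begin{equation}\label{e.main}
\#Y\ge n-m \qquad\mbox{and}\qquad D(Y)\le 100\,\frac{\log n}{m}.
\end{equation}
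In particular, $m=cn$ gives $D(Y)\le (100/c)\log(n)/n$.
\end{thm}

The set $Y$ comes from a deterministic online rule: knowing only $n$ and $m$, it keeps or deletes each point before seeing the next. On the event in the Theorem, the rule succeeds for all $n!$ orders of arrival. For any $C>0$, the same proof gives failure probability at most $n^{-C}$ with $8C+20$ in place of $100$. As in \cite{BS}, other distributions follow by a change of variables.

\begin{corollary}
Let $n,m$ be as above, and let $X$ consist of $n$ independent samples from a continuous distribution function $F$ on $\mathbb R$. With probability at least $1-n^{-10}$, some $Y\subset X$ with $\#Y\ge n-m$ satisfies
$$ \sup_{x\in\mathbb R}\left|\frac{\#(Y\cap(-\infty,x])}{\#Y}-F(x)\right|\le 100\,\frac{\log n}{m}. $$
\end{corollary}

\begin{proof}
The points of $F(X)$ are independent and uniform, so the Theorem provides a subset $F(Y)$. The proportion of $Y$ in $(-\infty,x]$ lies between the proportions of $F(Y)$ in $[0,F(x))$ and in $[0,F(x)]$. Both are within $D(F(Y))$ of $F(x)$.
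\end{proof}

\subsection{Related results.}
The only earlier proof we know is the original one \cite{BS}. It bounds the counts in $k$ bins by Chernoff's inequality and thins all bins to a common size, in such a way that the survivors in each bin remain independent and uniform. It then rescales each bin and applies the Dvoretzky--Kiefer--Wolfowitz inequality \cite{DKW,Mas}. Finally, $k$ is tuned to $m$, and the range $m\le\sqrt{10n\log n}$ is handled separately. The proof below uses no theorem on empirical processes, never needs the distribution of the surviving points, and treats all $m\ge1$ at once.

Online thinning for discrepancy goes back to Dwivedi, Feldheim, Gurel-Gurevich and Ramdas \cite{DFGR}; see Ezeunala, Jha and Jiang \cite{EJJ} for improved bounds in all dimensions. Our rule is closest to that of Smirnov and Vershynin \cite{SV1,SV2}, who align two samples by discarding steps of a random walk so that it stays in a convex body. Lei \cite[Section 1.2]{Lei} applies their reflected walk, offline, to two sorted samples on the line. These two-sample arguments use the randomness of the steps to bound the expected number of deletions. Here the constraints are one-sided, and the deletions are counted deterministically.

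Both of our tools are classical. Choosing the base of an exponential moment so that the moment is at most $1$ is the Cram\'er--Lundberg device from ruin and queueing theory (see \cite{King}). Merging overlapping tight constraints is the uncrossing argument of matroid theory (see \cite{Edm}). What we contribute is the observation that these two steps, carried out in full below, already prove the Theorem.

\section{Proof}

Until \S\ref{s.end}, we assume that $m$ is an integer. The points of $X$ are almost surely distinct. Set
$$ N=n-m \qquad\mbox{and}\qquad L=\left\lfloor \frac{12\,n\log n}{m}\right\rfloor. $$
Cut $[0,1]$ into the $N$ cells $[(j-1)/N,\,j/N)$, adding the point $1$ to the last cell. A \emph{block} is a nonempty union of consecutive cells. The \emph{surplus} of a finite set $Z$ on a block $I$ of length $|I|$ is
$$ s_Z(I)=\#(Z\cap I)-N|I|. $$
This is the number of points minus the number of cells, so it is an integer and is additive in $I$. We show the following.

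\begin{enumerate}
\item \textit{Sampling.} With high probability, $X$ has surplus at least $-L$ on every block.
\item \textit{Capping.} In that case, greedily capping all surpluses at $2L$ leaves a set $Y$ of at least $N$ points.
\item \textit{Comparing.} Such a set has discrepancy at most $(2L+1)/N$.
\end{enumerate}

\subsection{Sampling.}
Fix a block $I$ and let $q=N/n=1-m/n$. By independence, $\mathbb E\,q^{\#(X\cap I)}=(1-|I|+q|I|)^n$. Using $1+t\le e^t$ twice,
$$ \mathbb E\,q^{s_X(I)}=\left(1-\frac{m|I|}{n}\right)^{n}\left(1+\frac mN\right)^{N|I|}\le e^{-m|I|}\,e^{m|I|}=1. $$
Since $0<q<1$, Markov's inequality gives
$$ \mathbb P\big(s_X(I)\le -L-1\big)\le q^{L+1}\le e^{-m(L+1)/n}\le n^{-12}. $$
There are at most $n^2$ blocks. Hence, with probability at least $1-n^{-10}$,
\begin{equation}\label{e.lower}
s_X(I)\ge -L\qquad\mbox{for every block } I.
\end{equation}
From now on, $X$ is any set of $n$ points satisfying \eqref{e.lower}.

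\subsection{Capping.}\label{s.cap}
Start with $Y=\emptyset$, and call a block $I$ \emph{full} if $s_Y(I)=2L$. Go through the points of $X$ in any order and apply the following rule.
\begin{quote}
\emph{Delete the point if it lies in a full block. Otherwise, add it to $Y$.}
\end{quote}
Each surplus starts at a negative integer, grows in steps of $1$, and stops growing if it reaches $2L$. Therefore the final set $Y$ satisfies
\begin{equation}\label{e.upper}
s_Y(I)\le 2L\qquad\mbox{for every block } I,
\end{equation}
and every deleted point lies in a block that is still full at the end.

We claim that $\#Y\ge N$. This is clear if no block is full, since then $Y=X$. Otherwise, let $I_1,\dots,I_r$, with $r\ge1$, be the full blocks that are maximal under inclusion. They are disjoint: if two full blocks $I$ and $J$ meet, then $I\cap J$ and $I\cup J$ are blocks, and $I\cup J$ is full because, by \eqref{e.upper},
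$$ s_Y(I\cup J)=s_Y(I)+s_Y(J)-s_Y(I\cap J)\ge 2L+2L-2L. $$
The rest of $[0,1]$ consists of at most $r+1$ disjoint blocks. Nothing was deleted there, so by \eqref{e.lower} the surplus of $Y$ on each of them is at least $-L$. Adding up,
$$ \#Y-N=s_Y([0,1])\ge 2Lr-L(r+1)=L(r-1)\ge0. $$

\subsection{Comparing.}\label{s.comp}
Let $0\le x\le1$. Each of the intervals $[0,x]$ and $(x,1]$ is contained in a block that is longer by at most $1/N$. By \eqref{e.upper} and $\#Y\ge N$,
$$ \frac{\#(Y\cap[0,x])}{\#Y}\le x+\frac{2L+1}{N}
\qquad\mbox{and}\qquad
\frac{\#(Y\cap(x,1])}{\#Y}\le 1-x+\frac{2L+1}{N}. $$
The two left-hand sides add up to $1$, so the first is also at least $x-(2L+1)/N$. Thus $D(Y)\le(2L+1)/N$.

\subsection{Conclusion.}\label{s.end}
We have $\#Y\ge n-m$. Since $N\ge n/2$ and $2/n\le 1/m\le 2\log(n)/m$,
$$ D(Y)\le\frac{2L+1}{N}\le 48\,\frac{\log n}{m}+\frac2n\le 50\,\frac{\log n}{m}. $$
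For real $m\ge1$, applying this to $\lfloor m\rfloor\ge m/2$ yields \eqref{e.main}. For $m<1$, the discrepancy bound in \eqref{e.main} exceeds $1$ and we take $Y=X$. \qed

\medskip
\textbf{Remark.} Replacing $12$ by $C+2$ in the definition of $L$ turns $n^{-10}$ into $n^{-C}$ and $50$ into $4C+10$. This gives the constant $8C+20$ mentioned after the Theorem.

\medskip
\textbf{Remark.} Condition \eqref{e.lower} is also essentially necessary. Let $X\subset[0,1]$ be any set of $n$ points, random or not, and let $L\ge0$ be the smallest integer for which \eqref{e.lower} holds. If $L>0$, some block has $s_X(I)=-L$, and every $Y\subset X$ with $\#Y\ge N$ has $\#(Y\cap I)/\#Y\le |I|-L/N$. This forces $2D(Y)\ge L/N$. Since \S\ref{s.cap} and \S\ref{s.comp} apply to any integer $L\ge 0$ satisfying \eqref{e.lower}, we obtain
$$ \frac{L}{2N}\le \min_{Y\subset X,\ \#Y\ge N} D(Y)\le\frac{2L+1}{N}. $$

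\end{document}
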